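# Learning Causal Structure of Time Series from Sliding Windows: A Quadratic Law for Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal discovery algorithm TS-BOSS scores the overlapping windows of a single time series as if they were independent, and simulations suggest that this costs almost nothing. We determine its worst-case cost in false edges. When Gaussian noise is regressed on $k$ variables from independent windows, the fitted vector is longer than $\sqrt k+r$ with probability at most $e^{-r^2/2}$. We prove that $T$ sliding windows of any stationary Gaussian process obey the same bound, for $r\le\sqrt T$, with $Ck$ in place of $\sqrt k$. The constant is universal: no mixing time, condition number or logarithm of $T$ appears. We also prove that the order $k$ is attained. For each $T$ between a multiple of $k^2$ and $\exp((1-o(1))k^2)$, there is a stable model with a $k$-parent variable whose parents TS-BOSS recovers exactly from independent windows, but overfits from sliding windows.

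## 1. Introduction

Score-based causal discovery accepts an edge when the gain in likelihood exceeds a penalty. The usual penalty, that of the Bayesian information criterion (BIC), is designed for independent samples. Time series methods commonly apply it unchanged to the overlapping windows of one trajectory.

Castillo Mansilla and Ninad (2026) recently extended best order score search (Andrews et al., 2023) to time series. They analyze their method, TS-BOSS, for independent windows, and run it on both independent and sliding windows. The two versions agree closely, even under strong autocorrelation. This raises a finite-sample question: *for the same model and the same number of windows, how much larger must the penalty be when the windows slide?* Asymptotics for a fixed model cannot answer it, since the likelihood gain of a superfluous edge has a $\chi^2_1$ limit in both designs.

We answer the question for stationary Gaussian models. For a parent set of size $k$, the spurious gain on sliding windows is $O(k^2)$, uniformly in the model and the sample size. A single superfluous edge can attain a gain of $(1-o(1))k^2$. Consequently, the BIC decision about a superfluous edge is uniformly reliable when $k\le c\sqrt{\log T}$, and it can be wrong with probability close to one when $k\ge(1+o(1))\sqrt{\log T}$.

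Section 2 reviews related work, and Section 3 fixes the setting. Section 4 states the results, and Section 5 discusses their limits. Appendix A contains the proofs.

## 2. Related work

The spurious gain is governed by a self-normalized martingale. General bounds for such martingales involve the logarithm of an eigenvalue or determinant of the design (Lai and Wei, 1982; de la Peña et al., 2009; Abbasi-Yadkori et al., 2011), or of its condition number (Whitehouse et al., 2023). The mixing-free analysis of Simchowitz et al. (2018) likewise contains a log-determinant of Gramians. None of these terms is bounded over stable models and sample sizes. For general adaptive regressors such terms cannot be removed (Lattimore, 2023), and Chen et al. (2026) study when scale-invariant bounds are possible at all. Theorem 1 replaces them by a function of the dimension alone for stationary Gaussian regressors.

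For a fixed autoregression, unit-root limit theory and consistency of information criteria are established (Chan and Wei, 1988; Nielsen, 2006). Uniform asymptotics were obtained by Mikusheva (2007) in the scalar case and by Holberg and Ditlevsen (2023) for vector autoregressions. The latter exclude higher-order and seasonal integration and assume a well-conditioned eigenbasis. Our bound needs none of these restrictions and allows the dimension to grow, although it gives no limit distribution.

The mechanism behind our lower bound is due to Nickell (1981): partialling out persistent variables correlates a lagged regressor with the current noise. Mikusheva and Sølvsten (2023) develop it for many regressors. With one-period feedback, their bias corresponds to a spurious gain of order at most $k^2/T$. We construct stationary feedback for which the gain is of order $k^2$, however large $T$ is.

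## 3. Time Series Causal Discovery

### 3.1 Preliminaries and Problem Setup

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive universal constants that may change from line to line.

**Assumption 1 (Stationary Gaussian model).** The series $\mathbf X_t\in\mathbb R^m$ is the stationary solution of a stable system
$$\mathbf X_t=\sum_{\tau=0}^{\tau_{\max}}A_\tau\mathbf X_{t-\tau}+\boldsymbol\eta_t .$$
The graph of $A_0$ is acyclic. The $\boldsymbol\eta_t$ are i.i.d. centered Gaussian with positive definite diagonal covariance.

A *window* consists of the $N=m(\tau_{\max}+1)$ variables in $\mathbf X_{t-\tau_{\max}},\dots,\mathbf X_t$. A permutation $\pi$ of them is *admissible* if it respects time order. Let $\mathrm{Pre}_\pi(i)$ be the set of predecessors of $X^i_t$. Let $\mathrm{Pa}_\pi(i)$ be the support of the population regression of $X_t^i$ on these predecessors. This is its parent set in the permutation-induced window graph of Castillo Mansilla and Ninad (2026).

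Given $T$ windows, a set $S\subseteq\mathrm{Pre}_\pi(i)$ receives the score
$$-T\log \mathrm{RSS}(S)-\lambda|S|,$$
where $\mathrm{RSS}(S)$ is the residual sum of squares of $X^i_t$ on $S$. BIC takes $\lambda=\log T$. The *gain* of $j\in S$ is
$$g(S,j)=T\log\frac{\mathrm{RSS}(S\setminus\{j\})}{\mathrm{RSS}(S)} .$$

The first phase of TS-BOSS, which is the version used in its authors' simulations, searches over admissible permutations and selects parents by *grow–shrink*. Starting from the empty set, grow–shrink adds the best predecessor as long as the score increases. It then deletes variables as long as the score increases. We say that it *overfits* if it returns a strict superset of $\mathrm{Pa}_\pi(i)$.

### 3.2 Sliding versus Independent Windows

*Sliding windows* are the windows ending at $t=1,\dots,T$ in one trajectory. *Independent windows* are $T$ independent draws from the stationary law of a window. Our upper bound uses only the following property of the first design.

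**Assumption 2 (Stationary regressors).** The process $(z_t,\varepsilon_t)_{t\in\mathbb Z}$ in $\mathbb R^k\times\mathbb R$ is centered, jointly Gaussian and stationary. Each $\varepsilon_t$ is standard normal and independent of $\big((z_s)_{s\le t},(\varepsilon_s)_{s<t}\big)$.

Let $Z$ be the $T\times k$ matrix with rows $z_1,\dots,z_T$, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$. Define
$$Q=|\Pi_Z\varepsilon|^2,$$
where $\Pi_Z$ is the orthogonal projection onto the column space of $Z$.

Under Assumption 1, $\mathbf X_t$ is a linear function of its $\tau_{\max}$ lags plus an i.i.d. Gaussian innovation. The population residual $\sigma\varepsilon_t$ of $X^i_t$ on $\mathrm{Pre}_\pi(i)$ is therefore independent of these predecessors and the entire past. Thus Assumption 2 holds when $z_t$ lists any $S\subseteq \mathrm{Pre}_\pi(i)$, whether or not $\pi$ is a causal order.

If $S\setminus\{j\}\supseteq\mathrm{Pa}_\pi(i)$, then $\mathrm{RSS}(S\setminus\{j\})\le\sigma^2|\varepsilon|^2$ and $\mathrm{RSS}(S)=\sigma^2(|\varepsilon|^2-Q)$. Hence
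$$g(S,j)\le-T\log\big(1-Q/|\varepsilon|^2\big).\tag{1}$$
For independent windows, (1) holds with $Q\sim\chi^2_k$ when $T\ge k$, so that $\mathbb P(\sqrt Q>\sqrt k+r)\le e^{-r^2/2}$.

## 4. Theoretical Results

**Theorem 1 (Uniform bound for sliding windows).** *Under Assumption 2, for all $k,T\ge1$ and $0\le r\le\sqrt T$,*
$$\mathbb P\big(\sqrt Q>Ck+r\big)\le e^{-r^2/2}.$$

The regressors need not be Markov or ergodic. They may be $k$ coordinates of an arbitrarily large system. An intercept counts as one more regressor, because an independent Gaussian constant satisfies Assumption 2.

**Corollary 2 (False edges).** *Let Assumption 1 hold, and use sliding windows.*

*(i) Fix $\pi$, $i$, a set $S\subseteq\mathrm{Pre}_\pi(i)$ of size $k$, and $j\in S$ with $S\setminus\{j\}\supseteq\mathrm{Pa}_\pi(i)$. For $0\le\lambda\le\sqrt T$,*
$$\mathbb P\big(g(S,j)>\lambda\big)\le2\exp\Big(-\tfrac12(\sqrt\lambda-Ck)_+^2\Big).$$

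*(ii) Let $\delta\in(0,1)$ and $\min(T,\lambda)\ge C(N^2+\log(1/\delta))$. With probability at least $1-\delta$, grow–shrink overfits no variable under any admissible permutation.*

For BIC and $k=o(\sqrt{\log T})$, part (i) gives an error probability of at most $T^{-1/2+o(1)}$, which is the rate for independent windows. For independent windows, part (ii) holds with $N$ in place of $N^2$. Our second theorem shows that sliding windows require the square.

**Theorem 3 (Separation of the two designs).** *For every $\gamma\in(0,1)$ there is $k_0$ with the following property. For all $k\ge k_0$ and $T\ge k_0k^2$, there is a model satisfying Assumption 1 with $m=2k+1$, $\tau_{\max}=2$ and no contemporaneous edges. It has a variable $Y_t$ with $k$ parents such that, whenever*
$$2\log(k/\gamma)+6\le\lambda\le(1-\gamma)k^2,$$
*each of the following holds with probability greater than $1-\gamma$.*

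*(i) On $T$ sliding windows, one fixed non-parent has gain greater than $(1-\gamma)k^2$ when added to the parents of $Y_t$, and grow–shrink overfits $Y_t$ under every admissible permutation.*

*(ii) On $T$ independent windows, grow–shrink returns exactly the parents of $Y_t$ under every admissible permutation.*

For BIC, the theorem covers every $T$ with $C_\gamma k^2\le T\le e^{(1-\gamma)k^2}$, where $C_\gamma$ depends only on $\gamma$. It shows that the orders $k$ in Theorem 1 and $N^2$ in Corollary 2 are optimal. In particular, the sample size beyond which BIC avoids overfitting with probability $0.9$, uniformly over all models with at most $N$ window variables, is $\exp(\Theta(N^2))$.

The law of a finite sample is continuous in total variation as a function of the parameters. For a given $\lambda$, the separation therefore holds on an open set of models and does not depend on exact cancellations.

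Theorem 1 rests on two lemmas. For a centered random vector $x\in\mathbb R^T$, put
$$d_n(x)^2=\min_{\dim U<n}\mathbb E\,\mathrm{dist}(x,U)^2,$$
where $U$ ranges over deterministic subspaces. This is the sum of all but the $n-1$ largest eigenvalues of the covariance of $x$.

The first lemma says that a stationary series close to a low-dimensional subspace receives little fresh noise. It is in the spirit of Turán's extrapolation inequality (see Nazarov, 1993).

**Lemma 4 (Low rank limits feedback).** *Let $x_t=\sum_{j\ge0}h_j\varepsilon_{t-j}+w_t$ for $t=1,\dots,T$. Here $h\in\ell^2$ is real, the $\varepsilon_t$, $t\in\mathbb Z$, are i.i.d. standard normal, and $w$ is centered Gaussian and independent of them. If $T\ge12n$, then*
$$T\sum_{j<T}h_j^2\le e^{20n}d_n(x)^2.$$

The second lemma bounds a Gaussian matrix from below without any upper bound on its entries. This removes the condition number that a net argument would introduce.

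**Lemma 5 (Smallest singular value).** *Let $Z$ be a $T\times k$ matrix with centered, jointly Gaussian entries. For integers $n>k$ and $L\ge1$,*
$$\mathbb P\Big(\exists\,\theta\in\mathbb R^k:\ |Z\theta|<\frac{d_n(Z\theta)}{32n^{5/2}L}\Big)\le2(44n^2)^kL^{k-n}.$$

Here $d_n(Z\theta)$ is a deterministic function of $\theta$.

## 5. Conclusion and Outlook

Sliding the windows raises the worst-case noise absorbed by $k$ regressors from order $k$ to order $k^2$, and leaves the Gaussian tail exponent unchanged. This supports, for false edges and small parent sets, the agreement observed by Castillo Mansilla and Ninad (2026). It also suggests a remedy for large models: adding $CN^2$ to the BIC penalty controls overfitting uniformly and does not change the penalty's asymptotic order in $T$.

The models of Theorem 3 depend on $T$ and have large coefficients and roots near the unit circle. They do not contradict consistency for a fixed model, and we do not claim that they are typical. Our upper bounds concern superfluous edges only. The optimal constant in Theorem 1 and the extension to non-Gaussian noise remain open.

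## Appendix A. Proofs

Besides standard facts on Gaussian concentration, Hardy spaces and orthogonal polynomials, we use two published results.

**Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Suppose that $z_t$ is predictable and $\varepsilon_t$ is adapted and conditionally standard normal. Put $V=Z^\top Z$ and $M=Z^\top\varepsilon$. For fixed $\Lambda\succ0$ and $x>0$, with probability at least $1-e^{-x}$,
$$M^\top(V+\Lambda)^{-1}M\le2x+\log\det(I+\Lambda^{-1}V).\tag{2}$$

**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $J\ge k$ polynomials of degree at most $D$ on $\mathbb R^k$ realizes at most $(8eDJ/k)^k$ sign vectors in $\{-,0,+\}^J$.

### A.1 Proof of Lemma 4

Assume $h\neq0$. Let $U$ attain $d_n(x)$, and complexify it. Put
$$H(\zeta)=\sum_jh_j\zeta^j,\qquad \omega(\zeta)=\frac1T\,\mathrm{dist}\big((1,\zeta,\dots,\zeta^{T-1}),U\big)^2 .$$
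Let $\int$ denote the average over the unit circle and $\mathcal P$ the Poisson integral. The filtered noise has spectral density $|H|^2$, and $w$ only adds covariance. Hence
$$d_n(x)^2\ge T\int|H|^2\omega .\tag{3}$$

The function $\omega$ is the squared norm of a nonzero vector polynomial, so $\log\omega$ is subharmonic. Also $\omega\le1$ on the circle. Therefore $\psi=-\mathcal P[\log\omega]$ is harmonic in the disc and satisfies $0\le\psi\le-\log\omega$ there.

Let $\rho^2=1-6n/T$. We claim that
$$\psi(\zeta_0)\le11n\qquad\text{whenever }|\zeta_0|=\rho .\tag{4}$$

Let $\phi(\zeta)=(\zeta+\zeta_0)/(1+\bar\zeta_0\zeta)$ and $\zeta_l=\phi(\tfrac12e^{2\pi \mathrm il/n})$ for $l=1,\dots,n$. Consider the unit vectors
$$\kappa(\zeta)=\sqrt{1-|\zeta|^2}\,(1,\zeta,\zeta^2,\dots)\in\ell^2 .$$
The identity
$$1-\phi(\zeta)\overline{\phi(\zeta')}=\frac{(1-\rho^2)(1-\zeta\overline{\zeta'})}{(1+\bar\zeta_0\zeta)(1+\zeta_0\overline{\zeta'})}$$
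has two consequences. First, $2n\le T(1-|\zeta_l|^2)\le18n$. Second, the Gram matrix of the $\kappa(\zeta_l)$ is conjugate, by a diagonal unitary matrix, to that of the $\kappa(\tfrac12e^{2\pi \mathrm il/n})$. The latter is circulant, with eigenvalues
$$\frac{3n}4\sum_{j\ge0,\ j\equiv a\ (\mathrm{mod}\ n)}4^{-j}\ \ge\ 3n\,4^{-n},\qquad a=0,\dots,n-1 .$$

Embed $U$ in $\ell^2$ by appending zeros. Since $\dim U<n$, some combination of the $\kappa(\zeta_l)$ with a unit coefficient vector is orthogonal to $U$. Consequently $\sum_l\mathrm{dist}(\kappa(\zeta_l),U)^2\ge3n4^{-n}$. For some $l$ we thus have
$$3\cdot4^{-n}\le \mathrm{dist}(\kappa(\zeta_l),U)^2=T(1-|\zeta_l|^2)\,\omega(\zeta_l)+|\zeta_l|^{2T}\le18n\,\omega(\zeta_l)+e^{-2n}.$$
It follows that $\omega(\zeta_l)\ge4^{-n}/(9n)\ge36^{-n}$. Harnack's inequality for $\psi\circ\phi$ gives $\psi(\zeta_0)\le3\psi(\zeta_l)\le3n\log36$, which proves (4).

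Since $H$ lies in the Hardy space, $\log|H|^2\le\mathcal P[\log|H|^2]$. By Jensen's inequality,
$$\log|H|^2\le\mathcal P\big[\log(|H|^2\omega)\big]+\psi\le\log\mathcal P\big[|H|^2\omega\big]+\psi .$$
Exponentiate, average over $|\zeta|=\rho$, and apply (3) and (4):
$$\sum_jh_j^2\rho^{2j}\le e^{11n}\int|H|^2\omega\le e^{11n}\,\frac{d_n(x)^2}T .$$
Finally, $6n/T\le1/2$ implies $\rho^{2T}\ge4^{-6n}\ge e^{-9n}$. ∎

### A.2 Proof of Lemma 5

We rotate independent copies of $Z$ and count algebraic configurations. Kane (2011) uses this device with two copies to study polynomial threshold functions.

Put $b=1/(4n^{3/2})$ and $s=b/(8nL)=1/(32n^{5/2}L)$. Let $p$ be the probability to be bounded. Take independent copies $Z^0,\dots,Z^n$ of $Z$, and set
$$W(\theta)=[Z^1\theta,\dots,Z^n\theta],\qquad \overline W(\theta)=[Z^0\theta,\ W(\theta)].$$
For a unit vector $e\in\mathbb R^{n+1}$, let $E_e$ be the event that some $\theta$ with $d_n(Z\theta)=1$ satisfies
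$$|\overline W(\theta)e|<s\qquad\text{and}\qquad|\overline W(\theta)v|\ge b|v|\quad\text{for all }v\perp e .$$
This event is semialgebraic, hence measurable. By Gaussian rotation invariance, its probability does not depend on $e$.

*Step 1: $\mathbb P(E_e)\ge p/2$.* Take $e=(1,0,\dots,0)$. With probability $p$, there is $\theta$ with $d_n(Z\theta)=1$ and $|Z^0\theta|<s$. Condition on $Z^0$ and fix such a $\theta$.

Let $D_l$ be the distance from the $l$-th column of $W(\theta)$ to the span of its other $n-1$ columns. Given those columns, $D_l^2$ is a weighted sum of independent $\chi_1^2$ variables with weights $\mu_a\geq0$, and $\sum_a\mu_a\ge1$ by the definition of $d_n$. For $y>0$,
$$\mathbb P(D_l^2\le y)\le e^{1/2}\,\mathbb E e^{-D_l^2/(2y)}\le e^{1/2}(1+1/y)^{-1/2}\le e^{1/2}\sqrt y .$$
Taking $y=1/(16n^2)$ shows that, with probability at least $1/2$, all $D_l\ge1/(4n)$. In that case $|W(\theta)v|\ge\max_l|v_l|D_l\ge b|v|$ for all $v$, and $E_e$ occurs.

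*Step 2: few of the events can occur together.* For $a$ in the grid $\{0,1/L,\dots,(L-1)/L\}^n$, put $e(a)=(1,a)/|(1,a)|$. Suppose that $E_{e(a)}$ occurs, with witness $\theta$.

For $v\in\mathbb R^n$, the component of $(0,v)$ orthogonal to $e(a)$ has norm at least $|v|/\sqrt{n+1}$. Hence
$$|W(\theta)v|\ge\Big(\frac b{\sqrt{n+1}}-s\Big)|v|\ge\frac{b|v|}{2\sqrt{n+1}} .$$
So $v\mapsto|Z^0\theta+W(\theta)v|$ has a unique minimizer $\hat a(\theta)$. The vector $W(\theta)(a-\hat a(\theta))$ is an orthogonal projection of $Z^0\theta+W(\theta)a$, whose norm is less than $s\sqrt{n+1}$. Therefore
$$|a-\hat a(\theta)|<\frac{2s(n+1)}b\le\frac1{2L}.$$

By Cramer's rule, $\hat a_l=f_l/f_0$, where $f_0=\det(W^\top W)$ is positive at the witness. All the $f_l$ are polynomials in $\theta$ of degree at most $2n$, and they do not depend on $a$. The grid point $a$ is thus determined by the signs, at its witness, of the $nL$ polynomials
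$$f_l-\frac{j+1/2}L\,f_0,\qquad1\le l\le n,\quad0\le j<L .$$
By the sign pattern bound, at most $(44n^2L)^k$ of the events $E_{e(a)}$ occur for any realization. Taking expectations gives $L^np/2\le(44n^2L)^k$. ∎

### A.3 Proof of Theorem 1

Let $n=2k+\lceil r\rceil\le3k+\sqrt T$. If $T<12n$, then $\sqrt T\le18k$, and the claim follows from $\sqrt Q\le|\varepsilon|$ and Gaussian concentration. Assume now that $T\ge12n$, and put $x=r^2/2+\log3$.

Let $h_j=\mathbb E[z_t\varepsilon_{t-j}]$, which vanishes for $j\le0$. Gaussian projection gives
$$z_t=\sum_{j\ge1}h_j\varepsilon_{t-j}+w_t,$$
where $\sum_j|h_j|^2<\infty$ and $w$ is independent of the whole noise sequence. Write $Z=Z_0+Z_1$, where row $t$ of $Z_1$ is $\sum_{s=1}^{t-1}h_{t-s}\varepsilon_s$. Then $Z_0$ is independent of $\varepsilon_1,\dots,\varepsilon_T$. Define
$$V=Z^\top Z,\qquad\Gamma=\mathbb E[Z_1^\top Z_1],\qquad\Lambda=Z_0^\top Z_0+\Gamma .$$

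*Step 1: $V$ is comparable to $\Lambda$.* By Lemma 4, every $\theta$ satisfies
$$\theta^\top\Gamma\theta\le T\sum_{j<T}(\theta^\top h_j)^2\le e^{20n}d_n(Z\theta)^2 .$$
Apply Lemma 5 with $L=\lceil264n^2e^{r/2}\rceil$. Since $n-k\ge k+r$, its failure probability is at most $2\cdot6^{-k}e^{-r^2/2}\le e^{-x}$. Outside the failure event,
$$\Gamma\preceq RV,\qquad R=e^{20n}(32n^{5/2}L)^2\le e^{C(k+r)} .\tag{5}$$

Next, $Z_1$ vanishes almost surely on $\ker\Gamma$. Using the pseudoinverse, $\|Z_1\Gamma^{-1/2}\|_F$ is the norm of a centered Gaussian vector with second moment at most $k$. By Gaussian concentration, with probability at least $1-e^{-x}$,
$$Z_1^\top Z_1\preceq b\Gamma,\qquad b=k(1+\sqrt{2x})^2 .\tag{6}$$
When (5) and (6) both hold,
$$V\preceq2Z_0^\top Z_0+2b\Gamma\preceq2b\Lambda,\qquad\Lambda\preceq2V+(2b+1)\Gamma\preceq5bRV .\tag{7}$$

*Step 2: self-normalization.* Put $a=1/(1+r)$ and $\alpha=a/(5bR)$. Conditionally on $Z_0$, the matrix $\Lambda$ is fixed and the rows of $Z$ are predictable. Since $Z$ vanishes almost surely on $\ker\Lambda$, we may restrict to the orthogonal complement of this kernel.

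Apply (2) with regularizer $\alpha\Lambda$. By (7), we have $V+\alpha\Lambda\preceq(1+a)V$ and $V\preceq(2b/\alpha)\,\alpha\Lambda$. Hence, with probability at least $1-3e^{-x}=1-e^{-r^2/2}$,
$$
\begin{aligned}
Q=M^\top V^{-1}M&\le(1+a)\Big(2x+k\log\big(1+10b^2R/a\big)\Big)\\
&\le r^2+Ck(k+r)\ \le\ (r+Ck)^2 .
\end{aligned}
$$
∎

### A.4 Proof of Corollary 2

We use the standard bound $\mathbb P(|\varepsilon|^2<T-2\sqrt{Ty})\le e^{-y}$.

(i) With probability at least $1-e^{-\lambda/2}$, we have $|\varepsilon|^2\ge T-\sqrt{2T\lambda}$. On this event, $g(S,j)>\lambda$ and (1) imply
$$Q>|\varepsilon|^2(1-e^{-\lambda/T})\ge\lambda\big(1-2\sqrt{\lambda/T}\big).$$
Hence $\sqrt Q\ge\sqrt\lambda-2\lambda/\sqrt T\ge\sqrt\lambda-2$. Theorem 1 gives the claim.

(ii) There are at most $m2^{m-1}$ distinct pairs $(i,\mathrm{Pre}_\pi(i))$. Apply Theorem 1 to each full predecessor set, with $r^2=2\log(m2^m/\delta)$. By the assumption on $T$, with probability at least $1-\delta$ every pair satisfies
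$$Q\le C'\big(N^2+\log(1/\delta)\big)\le T/4\qquad\text{and}\qquad|\varepsilon|^2\ge T/2,$$
where $C'$ is universal. Removing regressors can only decrease $Q$. So (1) gives $g(S,j)\le4Q<\lambda$ whenever $S\setminus\{j\}\supseteq\mathrm{Pa}_\pi(i)$. The shrink step therefore cannot stop at a strict superset of $\mathrm{Pa}_\pi(i)$. ∎

### A.5 Proof of Theorem 3

We first produce the gain in an idealized regression, then realize it in a stable model, and finally follow the search.

**Step 1: an idealized regression.** In this step, asymptotic notation refers to $k\to\infty$ and $T/k^2\to\infty$. Let $P_l$ be the Legendre polynomials, and put
$$F=k^{-2}\sum_{l<k}(2l+1)P_l=k^{-1}P^{(1,0)}_{k-1}.$$
The Legendre and Jacobi norm formulas (Szegő, 1939) give
$$F(1)=1,\qquad\int_{-1}^1F^2=\frac2{k^2},\qquad\int_{-1}^1(1-y)F(y)^2\,dy=\frac2{k^3}.$$
Since $\int (P_l')^2=l(l+1)$, expanding $F$ in the orthonormal Legendre basis and applying Cauchy–Schwarz gives
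$$\int (F')^2\le\frac2{k^2}\sum_{l<k}\frac{(2l+1)l(l+1)}2\le\frac{k^2}2 .$$
Thus $F^2$ has total variation at most $2$ on $[-1,1]$, and $F$ has total variation at most $k$. Cauchy–Schwarz with the weight $1-y+1/k$ also gives $\int|F|\le2k^{-3/2}\sqrt{\log(2k+1)}$.

Set $p(j)=F(1+2(j-1)/T)$. The bound on $\int(F')^2$ and comparison of sums with integrals yield
$$|p(0)-1|\le\frac k{\sqrt T},\qquad\sum_{j=1-T}^1p(j)^2\le\frac T{k^2}+3,\qquad\sum_{j=1-T}^1|p(j)|\le\frac T2\int|F|+k+1=o(T/k).\tag{8}$$

Let $\Pi$ project $\mathbb R^T$ onto the polynomials in $t$ of degree less than $k$. Let $\bar\varepsilon=(\varepsilon_0,\dots,\varepsilon_T)$, and define the predictable regressor
$$x^\circ_t=\sum_{s=0}^{t-2}p(t-s)\varepsilon_s .$$
The full sum $\sum_{s=0}^Tp(t-s)\varepsilon_s$ is a polynomial in $t$ of degree less than $k$. Therefore
$$(I-\Pi)x^\circ=-(I-\Pi)K\bar\varepsilon,\qquad K_{ts}=p(t-s)\,\mathbf 1\{t-s\le1\}.$$
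So, once polynomials are removed, this function of past noise is an average of essentially present and future noise.

By (8), $\|K\|_F^2\le(1+o(1))T^2/k^2$ and $\|K\|_{\rm op}=o(T/k)$. The quadratic form $\varepsilon^\top(I-\Pi)K\bar\varepsilon$ has mean
$$Tp(0)+O(\sqrt k\,\|K\|_F)=(1+o(1))T$$
and variance at most $2\|K\|_F^2=o(T^2)$. The form $|K\bar\varepsilon|^2$ has mean $\|K\|_F^2$ and variance at most $2\|K\|_{\rm op}^2\|K\|_F^2=o(T^4/k^4)$. Define
$$D(\Pi,x)=\frac{T\,\big(\varepsilon^\top(I-\Pi)x\big)^2}{|\varepsilon|^2\,|(I-\Pi)x|^2}.$$
Since $|\varepsilon|^2/T\to1$ in probability, Chebyshev's inequality shows that, for $k_0$ large enough,
$$\mathbb P\big(D(\Pi,x^\circ)>(1-\gamma)k^2\big)>1-\gamma/4 .\tag{9}$$

**Step 2: a stable model.** From now on, $k$ and $T$ are fixed. Identify a polynomial $q$ of degree less than $k$ with the vector $(q(2),\dots,q(k+1))$. Let $J$ be the matrix of the shift $q\mapsto q(\cdot+1)$, all of whose eigenvalues equal $1$. Let $\mathbf p$ be the vector of $p$. Let $O$ be a real orthogonal matrix with eigenvalues $e^{\mathrm i\nu(a-(k+1)/2)}$, $a=1,\dots,k$, where $\nu>0$ is small. Consider
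$$
\begin{aligned}
u_t&=\rho\,Ou_{t-1}+\sqrt{1-\rho^2}\,\xi_t,\\
Y_t&=\beta^\top u_{t-1}+\varepsilon_t,\\
v_t&=\varrho\,Jv_{t-1}+\mathbf p\,(Y_{t-1}-\beta^\top u_{t-2})+\varsigma\,\xi'_t .
\end{aligned}
$$
Here $u_t,v_t\in\mathbb R^k$, the noises are independent standard normal, $\rho,\varrho\in(0,1)$ and $\varsigma>0$. The system is block triangular and stable, so it satisfies Assumption 1. Since $Y_{t-1}-\beta^\top u_{t-2}=\varepsilon_{t-1}$, the process $(u,v,\varepsilon)$ does not depend on $\beta$. The distinguished non-parent is $x_t=v^1_{t-1}$.

We first choose $\varrho$ and $\varsigma$. When $\varsigma=0$,
$$x_t=\sum_{j\ge2}\varrho^{j-2}p(j)\varepsilon_{t-j}.$$
Write $\sum_{l\ge0}p(l+2)\zeta^l=f(\zeta)/(1-\zeta)^k$, where $f$ is a polynomial of degree less than $k$. The $k$-th backward difference of $x$ has transfer function
$$\zeta^2f(\varrho\zeta)\Big(\frac{1-\zeta}{1-\varrho\zeta}\Big)^k .$$
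As $\varrho\to1$, this converges boundedly and almost everywhere on the circle to $\zeta^2f(\zeta)$. For $t\ge k+1$, the limiting filter involves only noises $\varepsilon_s$ with $s\ge0$, and its output is the $k$-th difference of $x^\circ$ at $t$.

The differences at $t=k+1,\dots,T$ determine a vector modulo polynomials of degree less than $k$. Hence $(I-\Pi)x\to(I-\Pi)x^\circ$ in $L^2$. By (9), we can fix $\varrho$ close to $1$ and then $\varsigma>0$ small so that $D(\Pi,x)>(1-\gamma)k^2$ with probability greater than $1-\gamma/3$.

We next choose $\nu$ and $\rho$. Let $\Pi_u$ project onto the span of the parent columns $(u^a_{t-1})_{t=1}^T$. As $\rho\to1$, the trajectory converges in law to $O^tu_0$ with $u_0$ standard normal. Its coordinates almost surely span the $k$ exponentials given by the eigenvalues of $O$. This span has the basis
$$e^{-\mathrm i\nu(k-1)t/2}\Big(\frac{e^{\mathrm i\nu t}-1}{\mathrm i\nu}\Big)^l,\qquad0\le l<k,$$
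which tends to $(t^l)_{l<k}$ as $\nu\to0$. Choosing $\nu$ small and then $\rho$ close to $1$ therefore makes $\Pi_u$ arbitrarily close to $\Pi$ in probability. We fix them so that
$$\mathbb P\big(D(\Pi_u,x)>(1-\gamma)k^2\big)>1-\gamma/2 .\tag{10}$$

The gain from adding $x$ to the parents of $Y_t$ does not depend on $\beta$. It is at least $D(\Pi_u,x)$, because $-\log(1-y)\ge y$ and $|(I-\Pi_u)\varepsilon|\le|\varepsilon|$.

**Step 3: the search.** Take $\beta_a=B^{k+1-a}$. The lags $0,1,2,3$ of the $2k+1$ scalar series in $(u,v,\varepsilon)$ give $8k+4$ *basic columns*. For independent windows, we regard each row as taken from its own trajectory.

In both designs, the basic columns are almost surely linearly independent. Indeed, the underlying variables have a joint density, so one realization with full rank suffices. This is immediate for independent windows. For sliding windows, let the scalar series be the indicators of the times $4,8,\dots,8k+4$, and note that $T\ge8k+7$.

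Every candidate column for $Y_t$ is basic, except for $Y_{t-1}$ and $Y_{t-2}$. These two are combinations of basic columns other than the parent columns. After division by $B^k$, they tend to the columns of $u^1_{t-2}$ and $u^1_{t-3}$. Consequently, the following hold almost surely as $B\to\infty$.

(a) Every candidate set that omits a true parent has $\mathrm{RSS}\to\infty$. The RSS of the true parent set does not depend on $B$.

(b) Suppose that $u^1_{t-1},\dots,u^{a-1}_{t-1}$ have been selected. The residual of $Y_t/\beta_a$ tends to that of $u^a_{t-1}$. Hence $\mathrm{RSS}/\beta_a^2$ tends to zero if $u^a_{t-1}$ is added, and to a positive limit if any other candidate, or none, is added.

We can therefore fix $B$ so that, in each design, the following event has probability greater than $1-\gamma/4$. For every admissible permutation and every $0\le\lambda\le k^2$, the grow step first selects exactly the $k$ true parents, and every set omitting one of them scores below the true parent set.

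For sliding windows, intersect this event with the one in (10). After the true parents, the grow step makes another strictly improving addition, because the gain of $x$ exceeds $\lambda$. All later steps also increase the score. The final set thus scores strictly above the true parent set, so it is a strict superset of that set. This proves (i).

For independent windows, $\varepsilon$ is independent of all candidate columns. The gain from adding a given non-parent to the true parents is $-T\log(1-\mathsf B)$, where $\mathsf B\sim\mathrm{Beta}(\frac12,\frac{T-k-1}2)$. This law is stochastically dominated by $\mathrm{Beta}(1,\frac{T-k-1}2)$, and there are at most $6k$ non-parents among the candidates. The probability that any of them has gain above $\lambda$ is therefore at most
$$6k\exp\Big(-\lambda\,\frac{T-k-1}{2T}\Big)\le12e^{-3}\gamma<\frac{3\gamma}4,$$
using $\lambda\ge2\log(k/\gamma)+6$ and taking $k_0$ large. When no such gain occurs and the event above holds, the grow step stops at the true parents and the shrink step removes none of them. This proves (ii). ∎
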